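\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\renewcommand{\L}{\mathcal L}
\renewcommand{\P}{\mathcal P}
\newcommand{\x}{\mathbf x}
\newcommand{\w}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\allowdisplaybreaks

\title{Optimal Regret for Non-decomposable Loss Functions\\ without Lipschitz Stability}
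\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performance measures such as the F-measure are not sums over data points. Kar, Narasimhan and Jain (2014) brought their convex surrogates into online learning by charging the learner for the change in loss that each new point causes. They proved $O(\sqrt T)$ regret when these changes have bounded Lipschitz constants. We show that this stability condition fails for the F-measure, and that every deterministic algorithm can then have linear regret, even in one dimension. We extend their theorem to penalties that are Lipschitz only up to a bounded additive error. This covers the structural SVM surrogate of every measure with bounded differences. For losses that are Lipschitz in the predicted scores, we determine the optimal regret. If the learner may use any linear predictor in $\R^d$, it is $\Theta\big(\sqrt{dT\log(1+\sqrt T/d)}\big)$, which is $O(T^{3/4})$ in every dimension. If the learner must stay in a given convex set, the optimal dimension-free rate in the worst case over sets is $\Theta(T^{5/6})$. The latter upper bound does not even require a convex loss. It rests on a structural lemma that limits how far a sequence of constrained ridge regressions can move the scores of past points.
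\end{abstract}

\section{Introduction}
When labels are imbalanced, classifiers are usually judged by quantities such as the F-measure, precision at $k$ or partial AUC. These are \emph{non-decomposable}: the contribution of one point depends on all the others. It is therefore not obvious what an online learner should pay in a single round. Kar, Narasimhan and Jain \cite{KNJ14} proposed that it pay the loss of its current predictor on the first $t$ points, minus the loss of the same predictor on the first $t-1$ points. These penalties need not be convex. Their main theorem shows that Follow-the-Regularized-Leader (FTRL) nevertheless has dimension-free regret $O(\sqrt T)$, provided that the loss is convex and the penalties are $O(1)$-Lipschitz.

Under those hypotheses the rate is optimal, since linear losses are a special case. The restrictive part of the theorem is the Lipschitz, or \emph{stability}, hypothesis. A surrogate on $t$ points can have a kink where its slope jumps by order $t$. If a new point shifts that kink even slightly, the penalty has Lipschitz constant of order $t$ and the bound is vacuous. This happens for the F-measure, which \cite{KNJ14} treat only in their batch setting. We ask what regret is possible for such losses.

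\subsection{Our Contributions}
A shifted kink makes the penalty steep, but changes its values by only a bounded amount. Our first contribution is a regret bound for penalties that are Lipschitz up to an additive error $B$ (Theorem~\ref{thm:sample}). It equals the bound of \cite[Theorem 1]{KNJ14}, with the same constant, plus a term that vanishes as $B\to0$. The algorithm draws one sample from a log-concave density per round. If the loss is Lipschitz in the scores, the extra term has a dimension-free bound on $\R^d$ and on Euclidean balls.

Our second contribution is a dimension-free $O(T^{5/6})$ bound on \emph{every} convex domain (Theorem~\ref{thm:proper}). It needs neither Lipschitz stability nor convexity of the loss. It asks only for bounded penalties and a loss that is Lipschitz in the scores. All these bounds apply to the structural SVM surrogate of any measure with bounded differences (Corollary~\ref{cor:svm}). To our knowledge they are the first dimension-free sublinear regret bounds for the F-measure surrogate on adversarial streams in this model.

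Finally, we prove lower bounds. Randomization is necessary, already for the F-measure in one dimension (Theorem~\ref{thm:det}). The exponents $3/4$ and $5/6$ are both optimal (Theorems~\ref{thm:low-free} and~\ref{thm:low-proper}), so confining the learner to the comparator class has a polynomial cost. For convex losses, with all parameters other than $d$ and $T$ held constant, the rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Learner's domain} & \textbf{Upper bound} & \textbf{Lower bound}\\\hline
$\R^d$ & $\sqrt{dT\log(1+\sqrt T/d)}\le T^{3/4}$ & $\sqrt{dT\log(1+\sqrt T/d)}$\\\hline
Worst-case convex set & $\min\{\sqrt{dT\log T},\,T^{5/6}\}$ & $\min\{\sqrt{dT},\,T^{5/6}\}$\\\hline
\end{tabular}
\end{center}

\subsection{Related Work}
Structural surrogates for non-decomposable measures are due to Joachims \cite{J05}. Later online methods for the F-measure and other functions of the confusion matrix mostly assume i.i.d.\ data \cite{NKJ15,BSDH15,K24}. The most recent of these \cite{K26} obtains average regret $\tilde O(T^{-1/2})$ for linear-fractional measures, plus a term for the error of a class probability estimator. The protocol of \cite{K24,K26} applies the measure itself to the sequence of predicted labels, and \cite{K24} show that its adversarial version does not admit vanishing regret. Those results are not comparable with ours, which concern surrogates on arbitrary streams.

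For general non-convex penalties one can use exponential weights on a continuum \cite{KBTB15} or, for Lipschitz penalties, Follow-the-Perturbed-Leader \cite{SN20}. Their bounds grow polynomially with the dimension. In particular a bound of order $\sqrt{dT}$ is vacuous once $d\ge T$.

Several of our tools are known. Log-concave sampling was used for regret minimization in \cite{NR10}. The regularized Gibbs density that we use, and its concentration, appear in private and lazy convex optimization \cite{GLL22,AKST23}; see also \cite{HEK18} for Gaussian priors in exponential weights. We compare with a shrunken copy of the domain as in \cite{BK99}, and with a shifted Gaussian as in \cite{KN04}. Parts (a) and (b) of Theorem~\ref{thm:sample} combine these arguments, and the order $\sqrt{dT\log T}$ in part (a) is the usual one for exponential weights. The growing subspaces in part (c) follow online PCA \cite{KL15}. Using data-dependent prediction rules as experts goes back at least to \cite{BPS09}. A gap between proper and improper online learning is known for logistic regression \cite{F18}. The main new ingredients here are the ridge experts with their movement bound (Lemma~\ref{lem:struct}) and the lower bound constructions.

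\section{Problem Formulation}
The data form a stream $(\x_1,y_1),\dots,(\x_T,y_T)$ with $\x_t\in\R^d$, $\norm{\x_t}\le1$ and $y_t\in\{-1,1\}$. Norms are Euclidean. A predictor $\w$ gives $\x_i$ the score $\ip{\w}{\x_i}$. We write $\ell_t(\w)=\ell_\P(\x_{1:t},y_{1:t},\w)$ for its loss on the first $t$ points, with $\ell_0=0$. The loss is \emph{convex} if every $\ell_t$ is convex.

\medskip\noindent\textbf{Online model.} Let $\W\subseteq\R^d$ be closed and convex. In round $t$ the learner picks $\w_t\in\W$, possibly at random. It then sees $(\x_t,y_t)$ and pays $\L_t(\w_t)$, where, as in \cite{KNJ14},
\[
\L_t(\w)=\ell_t(\w)-\ell_{t-1}(\w).
\]
Fix $R>0$ such that $\W_R=\{\w\in\W:\norm{\w}\le R\}$ is non-empty. The regret on a fixed stream is
\[
\Reg=\E\sum_{t=1}^T\L_t(\w_t)-\inf_{\w^*\in\W_R}\ell_T(\w^*).
\]
Dividing by $T$ gives the normalization of \cite{KNJ14}. As there, algorithms are tuned using $T$, $R$ and the constants in the hypotheses.

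\medskip\noindent\textbf{Structural surrogates.} Let $\P_t(\bar y_{1:t},y_{1:t})\in\R$ measure the quality of a labeling $\bar y_{1:t}$, with $\P_0=0$. Its structural SVM surrogate \cite{J05} is
\begin{equation}\label{eq:svm}
\ell_t(\w)=\max_{\bar y\in\{-1,1\}^t}\Big\{\sum_{i=1}^t(\bar y_i-y_i)\ip{\w}{\x_i}-\P_t(\bar y_{1:t},y_{1:t})\Big\}.
\end{equation}
We say that $\P$ has \emph{$b$-bounded differences} if $|\P_t(\bar y_{1:t},y_{1:t})-\P_{t-1}(\bar y_{1:t-1},y_{1:t-1})|\le b$ for all $t$, $\bar y$ and $y$.

\medskip\noindent\textbf{F-measure.} Let $t_+$ and $t_-$ count the positives and negatives among the first $t$ points. Let $\TP$ and $\FP$ count the true and false positives of $\bar y$. We put the F-measure on the scale of a count, as \cite{KNJ14} do for precision at $k$:
\begin{equation}\label{eq:f}
\P_t=t_+\cdot\frac{2\,\TP}{t_++\TP+\FP}\qquad(\P_t=0\text{ if }t_+=0).
\end{equation}

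\noindent\textbf{Rate-based measures.} These have the form $\P_t=\min\{t_+,t_-\}\cdot M(\TP/t_+,\,1-\FP/t_-)$ for a function $M:[0,1]^2\to[0,1]$, with $\P_t=0$ while a class is absent. Examples with Lipschitz $M$ are the harmonic mean and the minimum of the two rates.

\section{Online Learning with Unstable Penalties}
We use two conditions. Each needs to hold only on the stream at hand.

\begin{defn}\label{def:cond}
Let $G_1,\dots,G_T>0$, $B\ge0$ and $\Lambda>0$. The loss is \emph{$(G_t,B)$-stable} on $\W$ if, for all $t$ and all $\w,\w'\in\W$,
\[
|\L_t(\w)-\L_t(\w')|\le G_t\norm{\w-\w'}+B.
\]
It is \emph{$\Lambda$-Lipschitz in the scores} on $\W$ if, for all $t$ and all $\w,\w'\in\W$,
\[
|\ell_t(\w)-\ell_t(\w')|\le\Lambda\sum_{i=1}^t|\ip{\w-\w'}{\x_i}|.
\]
\end{defn}

Put $\Gamma=(\sum_tG_t^2)^{1/2}$. In this language, Theorem 1 of \cite{KNJ14} states that FTRL has $\Reg\le\sqrt2R\Gamma$ for every convex $(G_t,0)$-stable loss. The two conditions above, with constant parameters and $B>0$, still allow $\L_t$ to have Lipschitz constant of order $t$.

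\subsection{Low Regret by Sampling}
We replace the regularized leader by a random point near it. Given a convex set $\K\subseteq\W$ and $\gamma,\eta>0$, draw $\w_t$ from the density
\begin{equation}\label{eq:gibbs}
p_t(\w)\propto\exp\Big(-\gamma\Big[\ell_{t-1}(\w)+\frac\eta2\norm{\w}^2\Big]\Big),\qquad\w\in\K,
\end{equation}
with respect to Lebesgue measure on the affine hull of $\K$. FTRL is the limit $\gamma\to\infty$.

On a ball we let $\K$ grow with the data. For an integer $1\le k\le T$ define
\begin{equation}\label{eq:blocks}
t_j=\lfloor jT/k\rfloor,\qquad \lambda=T/k^2,\qquad C_j=\sum_{i\le t_j}\x_i\x_i^\top\qquad(0\le j\le k).
\end{equation}
\emph{Epoch} $j$ consists of the rounds $t_{j-1}<t\le t_j$, of which there are at most $2T/k$. Let $V_1=\{\mathbf 0\}$, and let $\Pi_j$ be the orthogonal projection onto $V_j$. Obtain $V_{j+1}$ by adding to $V_j$ the eigenspaces of $(I-\Pi_j)C_j(I-\Pi_j)$ with eigenvalue above $\lambda$.

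\begin{thm}\label{thm:sample}
Let the loss be convex and $(G_t,B)$-stable on $\W$, with $B>0$. For suitable $\gamma$ and $\eta$, the rule \eqref{eq:gibbs} has the following guarantees.
\begin{enumerate}
\item[(a)] For any $\W$, with $\K=\W_R$,
\[
\Reg\le\sqrt2R\Gamma+B+B\sqrt{dT\log\big(2T+2R\Gamma\sqrt T/B\big)}.
\]
\item[(b)] If $\W=\R^d$ and the loss is $\Lambda$-Lipschitz in the scores, then with $\K=\R^d$,
\[
\Reg\le\sqrt2R\Gamma+3B\sqrt{dT\log\Big(1+\frac{\Lambda R\sqrt T}{Bd}\Big)}\le\sqrt2R\Gamma+3\sqrt{\Lambda RB}\;T^{3/4}.
\]
\item[(c)] If $\W=\{\w:\norm\w\le R\}$ and the loss is $\Lambda$-Lipschitz in the scores, then with $\K=\W\cap V_j$ in epoch $j$,
\[
\Reg\le\sqrt2R\Gamma+16\Big(\frac{\Lambda RT}{\sqrt k}+Bk\sqrt{T\log(ek)}\Big).
\]
For $k=\lceil T^{1/3}\rceil$ the second term is $O\big((\Lambda R+B\sqrt{\log(eT)})\,T^{5/6}\big)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:sample}. Letting $B\to0$ in (a) recovers the bound of \cite{KNJ14}. The density \eqref{eq:gibbs} is log-concave even though the penalties are not convex, and evaluating it up to normalization takes one evaluation of the loss. We state the theorem for exact draws. Log-concave densities can be sampled to small total variation error in polynomial time, under the usual oracle assumptions \cite{LV07}.

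\subsection{Dimension-free Regret on Arbitrary Domains}
Part (b) adds noise in every direction, and part (c) uses the fact that a ball contains its projections. A general domain permits neither. We therefore keep the randomness in an auxiliary vector $\bv\in\R^d$, and play a point of $\W$ that imitates the scores of $\bv$ on past data. With the notation \eqref{eq:blocks}, define
\begin{equation}\label{eq:ridge}
Q_j(\w;\bv)=\lambda\norm\w^2+\sum_{i\le t_j}\ip{\w-\bv}{\x_i}^2,\qquad \pi_j(\bv)=\mathop{\arg\min}_{\w\in\W_R}Q_j(\w;\bv).
\end{equation}
We treat each $\bv$ as an expert. In a round $t$ of epoch $j$, it recommends $\pi_{j-1}(\bv)$ and pays $h_t(\bv)=\L_t(\pi_{j-1}(\bv))$. The learner runs exponential weights over these experts:
\begin{equation}\label{eq:experts}
\text{draw }\bv_t\text{ with density}\ \propto\exp\Big(-\gamma\sum_{\tau<t}h_\tau(\bv)-\frac{k^2\norm\bv^2}{2R^2}\Big),\quad\text{and play }\w_t=\pi_{j-1}(\bv_t).
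\end{equation}

\begin{thm}\label{thm:proper}
Let $\W$ be any closed convex set. Let the loss, which need not be convex, be $\Lambda$-Lipschitz in the scores on $\W_R$. Suppose that $\bar B>0$ and $|\L_t(\w)-\L_t(\w')|\le\bar B$ for all $t$ and all $\w,\w'\in\W_R$. Then \eqref{eq:experts} with $\gamma=2k/(\bar B\sqrt T)$ satisfies
\[
\Reg\le\frac{5\Lambda RT}{\sqrt k}+\frac{\bar Bk\sqrt T}{2}.
\]
In particular, $k=\lceil T^{1/3}\rceil$ gives $\Reg\le(5\Lambda R+\bar B)\,T^{5/6}$.
\end{thm}

The proof is in Appendix~\ref{app:proper}. A $(G_t,B)$-stable loss qualifies with $\bar B=B+2R\max_tG_t$. The density in \eqref{eq:experts} need not be log-concave, and we do not claim that this algorithm is efficient.

The difficulty is that penalties telescope only while the predictor stays fixed. Whenever an expert changes its recommendation, it may be charged for the change in score of \emph{every} earlier point. Ending near the comparator is therefore not enough. The next lemma bounds all of these charges together.

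\begin{lem}[Structural Lemma]\label{lem:struct}
Let $\bv\in\R^d$ and $\w^*\in\W_R$. Put $\bu_j=\pi_j(\bv)$ for $0\le j<k$, and $\bu_k=\w^*$. Then
\[
\sum_{j=1}^k\sum_{i\le t_j}|\ip{\bu_j-\bu_{j-1}}{\x_i}|\le3\sqrt{kT\,Q_k(\w^*;\bv)}.
\]
\end{lem}

The proof is in Appendix~\ref{app:struct}. Neither hypothesis on the loss in Theorem~\ref{thm:proper} can be dropped, as fair random labels show. Without the condition on the scores, take $\W=[-T^{-1/2},T^{-1/2}]^T$ and $\L_t(\w)=y_t\sqrt T\ip{\w}{\be_t}$. Without bounded penalties, take $\W=[-1,1]$, all $x_t=1$, $\ell_t=0$ for $t<T$, and $\ell_T(w)=y_TTw$. In both cases the expected regret is $T$.

\subsection{Regret Bounds for Structural Surrogates}
For the surrogates \eqref{eq:svm}, both conditions follow from a property of the measure alone.

\begin{lem}\label{lem:svm}
If $\P$ has $b$-bounded differences, then \eqref{eq:svm} is convex, $(2,2b)$-stable and $2$-Lipschitz in the scores on $\R^d$, for every stream. The F-measure \eqref{eq:f} has $b=3$. A rate-based measure has $b=1+c$ if $M$ is $c$-Lipschitz in each argument.
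\end{lem}

The proof is in Appendix~\ref{app:svm}. Substituting into Theorems~\ref{thm:sample}(b) and~\ref{thm:proper} gives the following.

\begin{cor}\label{cor:svm}
Let $\P$ have $b$-bounded differences, with $b>0$. On $\W=\R^d$, the rule \eqref{eq:gibbs} achieves
\[
\Reg\le2R\sqrt{2T}+6b\sqrt{dT\log\Big(1+\frac{R\sqrt T}{bd}\Big)}\le2R\sqrt{2T}+6\sqrt{bR}\;T^{3/4}.
\]
On any closed convex $\W$, the rule \eqref{eq:experts} achieves $\Reg\le(14R+2b)\,T^{5/6}$.
\end{cor}

\section{Lower Bounds for Non-decomposable Losses}
In this section $R=1$, the horizon $T$ exceeds an absolute constant, and $\Omega(\cdot)$ hides absolute constants. The learner knows the loss function but not the stream.

\subsection{Deterministic Algorithms}
No sharper analysis of FTRL could have given Corollary~\ref{cor:svm}.

\begin{thm}\label{thm:det}
Let $d=1$ and $\W=[0,1]$, and let the loss be the structural surrogate of the F-measure \eqref{eq:f}. Every deterministic algorithm has $\Reg=\Omega(T)$ on some stream.
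\end{thm}

The proof is in Appendix~\ref{app:det}. On the same problem, Theorem~\ref{thm:sample}(a) gives regret $O(\sqrt{T\log T})$.

\subsection{Randomized Algorithms}
Theorem~\ref{thm:sample}(b) is tight in every dimension, including its logarithm, and already for structural surrogates.

\begin{thm}\label{thm:low-free}
For all $d$ and $T$ there is a measure $\P$ with $2$-bounded differences such that, for its surrogate \eqref{eq:svm} and any $\W$ containing the unit ball, every algorithm has
\[
\Reg=\Omega\Big(\sqrt{dT\log(1+\sqrt T/d)}\Big)
\]
on some stream. For $d\ge\sqrt T$ this is $\Omega(T^{3/4})$.
\end{thm}

The larger exponent in Theorem~\ref{thm:proper} is also unavoidable, even for convex losses.

\begin{thm}\label{thm:low-proper}
For all $d$ and $T$ there are a cube $\W$ inside the unit ball of $\R^d$, a loss and a family of streams with the following properties. On each stream the loss is convex, $(2,2)$-stable and $1$-Lipschitz in the scores on all of $\R^d$. Every algorithm that plays in $\W$ has
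\[
\Reg=\Omega\big(\min\{\sqrt{dT},\,T^{5/6}\}\big)
\]
on one of these streams.
\end{thm}

Both proofs are in Appendix~\ref{app:low}. On the instances of Theorem~\ref{thm:low-proper}, a learner allowed to leave $\W$ has regret $O(T^{3/4})$ by Theorem~\ref{thm:sample}(b). The gap is thus caused by the constraint alone.

These two lower bounds concern classes of losses. They do not rule out a better dimension-free rate for the F-measure in particular. For convex losses on a ball, our results leave the optimal exponent between $3/4$ and $5/6$.

\appendix

\section{Proof of Theorem~\ref{thm:sample}}\label{app:sample}
We first recall the standard accounting for exponential weights. Let $\mu$ be a finite measure, let $H_t=H_{t-1}+h_t$, and put $\Phi_t=-\gamma^{-1}\log\int e^{-\gamma H_t}d\mu$. If $dp_t\propto e^{-\gamma H_{t-1}}d\mu$, then by definition
\begin{equation}\label{eq:identity}
\E_{p_t}h_t=\Phi_t-\Phi_{t-1}+\gamma^{-1}\log\E_{p_t}e^{-\gamma(h_t-\E_{p_t}h_t)}.
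\end{equation}
If $\mu$ and $q$ are probability measures, Jensen's inequality gives
\begin{equation}\label{eq:var}
\Phi_T\le\E_qH_T+\KL(q\|\mu)/\gamma.
\end{equation}

We also use two concentration facts, valid for all real $\theta$. By Hoeffding's lemma, a variable $X$ with values in an interval of length $B$ has $\log\E e^{\theta(X-\E X)}\le\theta^2B^2/8$. Next, suppose that $\w$ has density proportional to $\exp(-U(\w)-\norm\w^2/(2\sigma^2))$ on a convex set, with $U$ convex. Then every $G$-Lipschitz $g$ satisfies
\begin{equation}\label{eq:herbst}
\log\E e^{\theta(g-\E g)}\le\theta^2G^2\sigma^2/2.
\end{equation}
This follows from the logarithmic Sobolev inequality for strongly log-concave measures and Herbst's argument \cite{BL00,L01}. Throughout this appendix $\sigma^2=1/(\gamma\eta)$.

\begin{lem}\label{lem:step}
Let $\mu$ have density proportional to $e^{-\norm\w^2/(2\sigma^2)}$ on $\K$, and let $\Phi_t=-\gamma^{-1}\log\int e^{-\gamma\ell_t}d\mu$. Then the rule \eqref{eq:gibbs} satisfies
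\[
\E\L_t(\w_t)\le\Phi_t-\Phi_{t-1}+G_t^2/\eta+\gamma B^2/4.
\]
\end{lem}
\begin{proof}
Let $g(\w)=\inf_{\w'\in\K}\{\L_t(\w')+G_t\norm{\w-\w'}\}$. This function is $G_t$-Lipschitz, and stability gives $0\le\L_t-g\le B$ on $\K$. Apply the Cauchy--Schwarz inequality, then \eqref{eq:herbst} to $g$ and Hoeffding's lemma to $\L_t-g$, both with $\theta=-2\gamma$. This gives
\[
\log\E_{p_t}e^{-\gamma(\L_t-\E_{p_t}\L_t)}\le\gamma^2G_t^2\sigma^2+\gamma^2B^2/4.
\]
The claim follows from \eqref{eq:identity}.
\end{proof}

\begin{lem}\label{lem:shrink}
In the setting of Lemma~\ref{lem:step}, let $\K$ have dimension at most $m$. Let $\w^\circ\in\K$ satisfy $\ell_T\le\ell_T(\w^\circ)+M$ on $\K$. Then for $0<\alpha<1$,
\[
\Phi_T\le\ell_T(\w^\circ)+\frac\eta2\norm{\w^\circ}^2+\alpha M+\frac{m\log(1/\alpha)-\log\mu(\K)}\gamma.
\]
\end{lem}
\begin{proof}
Restrict the integral in $\Phi_T$ to the points $\w=(1-\alpha)\w^\circ+\alpha\bu$ with $\bu\in\K$. The Jacobian is at least $\alpha^m$. By convexity, $\ell_T(\w)\le\ell_T(\w^\circ)+\alpha M$ and $\norm\w^2\le\norm{\w^\circ}^2+\norm\bu^2$. So the integral is at least $\alpha^m\mu(\K)\exp(-\gamma[\ell_T(\w^\circ)+\alpha M+\frac\eta2\norm{\w^\circ}^2])$.
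\end{proof}

Fix $\w^*\in\W_R$. In each part we set $\eta=\sqrt2\,\Gamma/R+A/R^2$ for some $A\ge0$, so that
\begin{equation}\label{eq:eta}
\eta R^2/2+\Gamma^2/\eta\le\sqrt2R\Gamma+A/2.
\end{equation}

\subsection{Part (a)}
Take $A=0$ and normalize $\mu$ so that $\mu(\K)=1$ and $\Phi_0=0$. Let $\kappa=\log(2T+2R\Gamma\sqrt T/B)$ and $\alpha=e^{-\kappa}$. Summing the stability condition over $t$ shows that Lemma~\ref{lem:shrink} applies to $\w^*$ with $M=2R\Gamma\sqrt T+BT\le B/\alpha$. With Lemma~\ref{lem:step} and \eqref{eq:eta} we get
\[
\Reg\le\sqrt2R\Gamma+B+d\kappa/\gamma+\gamma B^2T/4.
\]
Choose $\gamma=(2/B)\sqrt{d\kappa/T}$. \qed

\subsection{Part (b)}
Put
\[
D=\Lambda R\sqrt T/B,\qquad m=d\log(1+D/d),\qquad A=B\sqrt{mT},\qquad\gamma=m/A.
\]
Then $\gamma B^2T=A$ and $\sigma^2\le R^2/m$. Let $\mu=\N(\mathbf0,\sigma^2I)$ and $q=\N(\w^*,\rho^2I)$, where $\rho=\min\{\sigma,A/(\Lambda T)\}$. Since $\log(1+z)\ge z/(1+z)$, we have $\sigma/\rho\le\max\{1,D/m\}\le1+D/d$. Therefore
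\[
\KL(q\|\mu)\le\frac{R^2}{2\sigma^2}+d\log\frac\sigma\rho\le\frac{\gamma\eta R^2}2+m.
\]
Each $\ip{\w-\w^*}{\x_i}$ has second moment at most $\rho^2$ under $q$. Hence $\E_q\ell_T\le\ell_T(\w^*)+\Lambda T\rho\le\ell_T(\w^*)+A$. By \eqref{eq:var}, $\Phi_T\le\ell_T(\w^*)+\eta R^2/2+2A$. Summing Lemma~\ref{lem:step} and using \eqref{eq:eta} gives $\Reg\le\sqrt2R\Gamma+\frac{11}4A$. The dimension-free form follows from $m\le D$. \qed

\subsection{Part (c)}
\textbf{The subspaces.} The eigenvectors added over all epochs can be chosen orthonormal, and each satisfies $\bu^\top C_k\bu>\lambda$. Since $\operatorname{tr}C_k\le T$, we have $\dim V_k\le k^2$. If $\bu\perp V_j$, then $\bu^\top C_{j-1}\bu\le\lambda\norm\bu^2$ by construction. Treating the points before and during epoch $j$ separately gives
\begin{equation}\label{eq:resid}
\Lambda\sum_{i\le t_j}|\ip{\bu}{\x_i}|\le\Lambda\Big(\sqrt{T\lambda}+\frac{2T}k\Big)\norm\bu=K\norm\bu\quad\text{for }\bu\perp V_j,\qquad K:=\frac{3\Lambda T}k.
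\end{equation}

\noindent\textbf{Changing the subspace.} Let $\mu_j$ be the Gaussian measure $\N(\mathbf0,\sigma^2\Pi_j)$ restricted to $\W$, without renormalization. Let $\Phi^j_t=-\gamma^{-1}\log\int e^{-\gamma\ell_t}d\mu_j$, so that $\Phi^1_0=0$. Put $m_j=\dim V_{j+1}-\dim V_j$.

A Gaussian vector in $V_{j+1}$ is a sum $\xi+\zeta$ of independent Gaussian vectors $\xi\in V_j$ and $\zeta\in V_{j+1}\cap V_j^\perp$. If $\xi+\zeta\in\W$, then $\xi\in\W$, and \eqref{eq:resid} gives $\ell_{t_j}(\xi+\zeta)\ge\ell_{t_j}(\xi)-K\norm\zeta$. Using \eqref{eq:herbst} for $\norm\zeta$, and then the AM--GM inequality,
\[
\Phi^j_{t_j}-\Phi^{j+1}_{t_j}\le\frac1\gamma\log\E e^{\gamma K\norm\zeta}\le K\sigma\sqrt{m_j}+\frac{K^2}{2\eta}\le\frac{K^2}\eta+\frac{m_j}{2\gamma}.
\]
Summing Lemma~\ref{lem:step} within each epoch therefore yields
\begin{equation}\label{eq:ballsum}
\E\sum_t\L_t(\w_t)\le\Phi^k_T+\frac{\Gamma^2}\eta+\frac{\gamma B^2T}4+\frac{kK^2}\eta+\frac{k^2}{2\gamma}.
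\end{equation}

\noindent\textbf{The final potential.} Put $\kappa=\log(ek)$, $A=\Lambda RT/\sqrt k+Bk\sqrt{\kappa T}$ and $\gamma=2k^2\kappa/A$. Then $k^2\sigma^2\le R^2/2$, so $\mu_k(\W)\ge1/2$ by Markov's inequality. Apply Lemma~\ref{lem:shrink} with $\w^\circ=\Pi_k\w^*$, $M=2\Lambda RT$ and $\alpha=1/(ek)$, and then \eqref{eq:resid}:
\[
\Phi^k_T\le\ell_T(\w^*)+KR+\frac{\eta R^2}2+\frac{2\Lambda RT}{ek}+\frac{k^2\kappa+\log2}\gamma\le\ell_T(\w^*)+\frac{\eta R^2}2+5A.
\]
The last three terms of \eqref{eq:ballsum} are at most $A/2$, $9A$ and $A/4$. With \eqref{eq:eta} we obtain $\Reg\le\sqrt2R\Gamma+16A$. \qed

\section{Proof of Theorem~\ref{thm:proper}}\label{app:proper}
Fix $\w^*\in\W_R$ and let $H_T=\sum_th_t$. For an expert $\bv$, define $\bu_0,\dots,\bu_k$ as in Lemma~\ref{lem:struct}. Its penalties telescope within each epoch, so
\begin{align*}
H_T(\bv)&=\sum_{j=1}^k\big[\ell_{t_j}(\bu_{j-1})-\ell_{t_{j-1}}(\bu_{j-1})\big]
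=\ell_T(\w^*)+\sum_{j=1}^k\big[\ell_{t_j}(\bu_{j-1})-\ell_{t_j}(\bu_j)\big]\\
&\le\ell_T(\w^*)+3\Lambda\sqrt{kT\,Q_k(\w^*;\bv)}.
\end{align*}
The last step uses the condition on the scores and Lemma~\ref{lem:struct}.

Let $\mu=\N(\mathbf0,(R/k)^2I)$ and $q=\N(\w^*,(R/k)^2I)$. Then $\KL(q\|\mu)\le k^2/2$ and
\[
\E_{\bv\sim q}Q_k(\w^*;\bv)\le\lambda R^2+TR^2/k^2=2TR^2/k^2.
\]
By Jensen's inequality, $\E_qH_T\le\ell_T(\w^*)+3\sqrt2\,\Lambda RT/\sqrt k$.

The rule \eqref{eq:experts} is exponential weights with prior $\mu$. Each $h_t$ is continuous and takes values in an interval of length $\bar B$. So \eqref{eq:identity}, Hoeffding's lemma and \eqref{eq:var} give
\[
\E\sum_t\L_t(\w_t)\le\ell_T(\w^*)+\frac{3\sqrt2\,\Lambda RT}{\sqrt k}+\frac{k^2}{2\gamma}+\frac{\gamma\bar B^2T}8.
\]
For the stated $\gamma$, the last two terms add up to $\bar Bk\sqrt T/2$. The final claim follows from $T^{1/3}\le\lceil T^{1/3}\rceil\le2T^{1/3}$. \qed

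\section{Proof of Lemma~\ref{lem:struct}}\label{app:struct}
We omit $\bv$ from the notation. Let $\Delta_j=\bu_j-\bu_{j-1}$ and $N_j^2=\Delta_j^\top(\lambda I+C_{j-1})\Delta_j$. The quadratic $Q_{j-1}$ has Hessian $2(\lambda I+C_{j-1})$, and $\bu_{j-1}$ minimizes it over the convex set $\W_R$. Since $\bu_j\in\W_R$, first-order optimality gives
\[
Q_j(\bu_j)\ge Q_{j-1}(\bu_j)\ge Q_{j-1}(\bu_{j-1})+N_j^2\qquad(1\le j\le k).
\]
Summing and using $Q_0\ge0$, we get $\sum_jN_j^2\le Q_k(\w^*)$.

By Cauchy--Schwarz, the points before epoch $j$ satisfy $\sum_{i\le t_{j-1}}|\ip{\Delta_j}{\x_i}|\le\sqrt TN_j$. The points of epoch $j$ contribute at most $(2T/k)\norm{\Delta_j}\le(2T/k)N_j/\sqrt\lambda=2\sqrt TN_j$. The double sum in the lemma is thus at most $3\sqrt T\sum_jN_j\le3\sqrt{kT\,Q_k(\w^*)}$. \qed

\section{Proof of Lemma~\ref{lem:svm}}\label{app:svm}
The loss \eqref{eq:svm} is a maximum of affine functions of the scores, with coefficients in $[-2,2]$. It is therefore convex and $2$-Lipschitz in the scores. Replacing $\P_t$ by $\P_{t-1}$ in \eqref{eq:svm} changes the maximum by at most $b$, and decouples $\bar y_t$ from the other variables. Hence
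\[
\big|\L_t(\w)-\max\{0,-2y_t\ip{\w}{\x_t}\}\big|\le b,
\]
which implies $(2,2b)$-stability.

For the F-measure write $a=\TP$, $p=t_+$ and $n=\TP+\FP$, so that $\P_t=2ap/(p+n)$. This function is continuous on the convex cone $0\le a\le\min\{p,n\}$. Away from the origin, its partial derivatives in $a$, $p$ and $n$ have absolute values
\[
\frac{2p}{p+n}\le2,\qquad\frac{2an}{(p+n)^2}\le\frac12,\qquad\frac{2ap}{(p+n)^2}\le\frac12.
\]
A new point changes each of $a,p,n$ by at most one, so $b=3$.

For a rate-based measure, a new positive changes the first rate by at most $1/t_+$ and leaves the second unchanged. It changes $\min\{t_+,t_-\}$ by at most one. So $\P_t$ changes by at most $1+c$. If a class was absent before, then $\P_{t-1}=0$ and $0\le\P_t\le1$. A new negative is handled symmetrically. \qed

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}
Every positive will have $x=1$ and every negative $x=1/2$. With $p$ positives and $q$ negatives, the expression maximized in \eqref{eq:svm} is
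\[
-2(p-\TP)w+\FP\,w-\frac{2p\,\TP}{p+\TP+\FP}.
\]
For $w\ge0$ it is non-decreasing in $\FP$ and convex in $\TP$. So the maximum has $\FP=q$ and $\TP\in\{0,p\}$, and
\begin{equation}\label{eq:kink}
\ell(w)=qw+\max\{-2pw,\;a(p,q)\},\qquad a=-2p\theta,\qquad\theta=\frac p{2p+q}.
\end{equation}
The first branch is active for $w\le\theta$ and the second for $w>\theta$. When a negative arrives, the penalty has slope $1+2p$ between the new and old values of $\theta$. This is the failure of Lipschitz stability mentioned in the introduction.

Let $M(p,q)=\ell(\theta)=(q-2p)\theta$. Use the subscript $t$ for values after round $t$, with $M_0=0$, and put $X_t=\L_t(w_t)-(M_t-M_{t-1})$. Since $\theta_T\in\W$, the regret is at least $\sum_tX_t$. Also $X_1=O(1)$.

The functions $a$ and $M$ are smooth and homogeneous of degree one on the closed positive quadrant minus the origin. At $p=q$ we have
\[
\theta=\tfrac13,\qquad\nabla a=(-\tfrac89,\tfrac29),\qquad\nabla M=(-\tfrac79,\tfrac49).
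\]
For $t\ge2$ let $\epsilon_t=|p_{t-1}/(t-1)-1/2|+1/t$. By Taylor's theorem, these values give $\theta_{t-1}$ and the increments of $a$ and $M$ in round $t$, up to $O(\epsilon_t)$. Moreover, $\L_t(w)$ is at least the increment of the branch of \eqref{eq:kink} that was active at time $t-1$. Up to $O(\epsilon_t)$ we therefore have the following.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
& $y_t=+1$ & $y_t=-1$\\\hline
Lower bound on $\L_t(w)$ for $w\le\theta_{t-1}$ & $-2w$ & $w$\\\hline
Lower bound on $\L_t(w)$ for $w>\theta_{t-1}$ & $-8/9$ & $w+2/9$\\\hline
$M_t-M_{t-1}$ & $-7/9$ & $4/9$\\\hline
\end{tabular}
\end{center}

Fix a small constant $c\in(0,1/2)$. In the first $T-\lfloor cT\rfloor$ rounds, use independent fair labels. The first two rows then have means $-w/2$ and $w/2-1/3$. In its own range of $w$, each is at least $-1/6-O(\epsilon_t)$. The last row has mean $-1/6$. Hence $\E X_t\ge-O(\E\epsilon_t)=-O(t^{-1/2})$.

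In the last $\lfloor cT\rfloor$ rounds, send a positive if $w_t\le\theta_{t-1}$, and a negative otherwise. This is possible because $w_t$ is determined by the earlier points. In both cases the table gives $X_t\ge1/9-O(\epsilon_t)$. In these rounds $\E\epsilon_t=O(c+T^{-1/2})$.

For a small enough absolute constant $c$, we conclude that $\E\sum_tX_t\ge cT/18-O(\sqrt T)$. Some fixed stream attains at least this value. \qed

\section{Proofs of Theorems~\ref{thm:low-free} and~\ref{thm:low-proper}}\label{app:low}
In both proofs the stream is random and independent of the learner. A lower bound on the expected regret then holds for some fixed stream. Rounds left over at the end have $\x_t=\mathbf0$ and zero penalty. In this appendix $w_i$ denotes the $i$th coordinate of $\w$.

For an integer $s\ge1$, a \emph{walk} consists of $s^2$ rounds with $\x_t=\mathbf0$ and independent fair labels. Its \emph{value} $S$ is the running sum of these labels, frozen once it reaches $\pm s$. The final value satisfies
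\begin{equation}\label{eq:walk}
\E|S|\ge s/2.
\end{equation}
Indeed, let $\beta=\Pr(|S|=s)$. Then $\E S^2\ge s^2\beta$. By optional stopping, $\E S^2$ also equals the expected number of unfrozen steps, which is at least $s^2(1-\beta)$. So $s\,\E|S|\ge\E S^2\ge s^2/2$.

Let $\psi(u)=\max\{-1,\min\{1,u\}\}$. For $|S|\le s$ define
\[
f_S(u)=s\,(|u|-1)_++S\,\psi(u).
\]
The slopes of $f_S$ are $-s,S,s$, so it is convex and $s$-Lipschitz. During a walk, each increment of $f_S(u)$ has conditional mean zero for every $u$.

\subsection{Proof of Theorem~\ref{thm:low-free}}
\textbf{Parameters.} Assume $T\ge256$ and put
\[
n=\min\{d,\lfloor\sqrt T/16\rfloor\},\qquad J=\lfloor\log_{16}(\sqrt T/n)\rfloor\ge1,\qquad s=\big\lfloor\sqrt{T/(2nJ)}\big\rfloor.
\]
Since $T\ge256^Jn^2\ge8J\,16^Jn^2$, we have $s\ge\sqrt{T/(8nJ)}\ge4^J\sqrt n$. For $0\le l<J$ let $r_l=1/(2\lceil\sqrt n\,\rceil4^l)$. Then $1/r_l$ is an even integer and $1/r_l\le s$.

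\medskip\noindent\textbf{The stream.} There is one group of points for each pair $(i,l)$ with $1\le i\le n$ and $0\le l<J$, in lexicographic order. Group $(i,l)$ begins with $s/r_l$ copies of $\be_i$, half with each label, in a fixed order. A walk with value $S_{i,l}$ follows. This takes at most $2s^2nJ\le T$ rounds in all. Define centers from the final values of the walks by
\[
z_{i,0}=0,\qquad z_{i,l+1}=z_{i,l}-\operatorname{sign}(S_{i,l})\,r_l/2,
\]
with $\operatorname{sign}(0)=1$. Thus $z_{i,l}$ is determined before group $(i,l)$ begins, and $|z_{i,l}|\le2r_0/3\le1/(3\sqrt n)$.

\medskip\noindent\textbf{The measure.} Let $Z_{i,l}$ be the sum of $\bar y_\tau-y_\tau$ over the copies of $\be_i$ seen so far in group $(i,l)$. Using the current values of the walks, and summing over the groups that have begun, set
\[
\P_t=\sum_{i,l}\big(z_{i,l}Z_{i,l}+|r_lZ_{i,l}-S_{i,l}|\big).
\]
A new point changes one $Z_{i,l}$ by at most $2$, or one $S_{i,l}$ by at most $1$. Since $|z_{i,l}|\le1/3$ and $r_l\le1/2$, the measure has $2$-bounded differences.

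\medskip\noindent\textbf{The learner.} The surrogate splits over the groups. Dropping indices, a group contributes $\max_Z\{Z(w_i-z)-|rZ-S|\}$. Suppose that $n_+$ positive and $n_-$ negative copies have arrived and that the walk has not begun. Then $Z$ ranges over the even integers in $[-2n_+,2n_-]$, and the contribution is
\[
2n_-(w_i-z-r)_++2n_+(z-r-w_i)_+.
\]
So all penalties in these rounds are non-negative.

During the walk, put $u=(w_i-z)/r$. The variable $a=rZ$ lies in $[-s,s]$, and it can take each of the values $-s,S,s$ because $1/r$ is even. The function $au-|a-S|$ is maximized at one of these three values, and its maximum is $f_S(u)$. So the penalties in the walk have conditional mean zero. Every learner therefore has $\E\sum_t\L_t(\w_t)\ge0$.

\medskip\noindent\textbf{The comparator.} Let $w^*_i=z_{i,J}$ for $i\le n$, and $w^*_i=0$ otherwise. Then $\norm{\w^*}\le1$. The number $u=(w^*_i-z_{i,l})/r_l$ is within $\frac12(\frac14+\frac1{16}+\cdots)=\frac16$ of $-\operatorname{sign}(S_{i,l})/2$. Hence $f_{S_{i,l}}(u)\le-|S_{i,l}|/3$. By \eqref{eq:walk}, the expected regret is at least $nJs/6=\Omega(\sqrt{nJT})$.

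If $n=d$, then $J=\Omega(\log(1+\sqrt T/d))$. Otherwise $nJ\ge\sqrt T/32\ge d\log(1+\sqrt T/d)/32$. In both cases the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:low-proper}}
The previous construction spends about $s\sqrt n$ points on each coordinate to support a steep function of that coordinate. Here one initial set of points supports such a function on a whole batch of coordinates, and is then reused for the next batch.

We use Kashin's theorem \cite[Lecture 4]{Ball97} in the following form. There is an absolute integer constant $c_0$ such that, for every $n$, there are $2n$ unit vectors $\mathbf a_1,\dots,\mathbf a_{2n}\in\R^n$ (two orthonormal bases) with
\begin{equation}\label{eq:kashin}
\sum_{j=1}^{2n}|\ip{\bu}{\mathbf a_j}|\ge\frac{\sqrt n}{c_0}\norm\bu\qquad\text{for all }\bu\in\R^n.
\end{equation}

\noindent\textbf{Parameters.} Let $c_1=4c_0+9$, assume $T\ge4c_1$, and put
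\[
n=\min\{d,\lfloor(T/(4c_1))^{2/3}\rfloor\},\qquad s=\big\lfloor\sqrt{T/(c_1n)}\big\rfloor,\qquad K=\lceil s^2\sqrt n\,\rceil.
\]
Then $s^2\ge T/(4c_1n)\ge\sqrt n$. The points and the loss involve only the first $n$ coordinates, so we work in $\R^n$. Let $\W=[-n^{-1/2},n^{-1/2}]^n$.

Split the coordinates into $\lceil n/s^2\rceil$ batches of size at most $s^2$. Each coordinate $i$ will have a walk with value $S_i$, initially zero. For a batch $I$ define, from the current values,
\[
h_I(\w)=\sum_{i\in I}f_{S_i}(\sqrt n\,w_i),\qquad\bg_I=\sqrt n\sum_{i\in I}S_i\be_i.
\]
The function $h_I$ is convex. Its Lipschitz constant and $\norm{\bg_I}$ are both at most $s\sqrt{n|I|}\le K$. On $\W$ we have $h_I(\w)=\ip{\w}{\bg_I}$.

\medskip\noindent\textbf{The stream and the loss.} Labels outside the walks are $+1$. The stream opens with $2c_0s^2$ copies of each $\mathbf a_j$, all with zero penalty. By \eqref{eq:kashin}, these opening points satisfy $\sum_\tau|\ip{\bu}{\x_\tau}|\ge2s^2\sqrt n\norm\bu\ge K\norm\bu$. Each batch $I$ in turn then goes through three stages.
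\begin{enumerate}
\item For $K$ rounds, $\x_t=\mathbf0$ and $\L_t=h_I/K$. Here $S_i=0$ for all $i\in I$.
\item The walks of the coordinates $i\in I$ are run one after another. The penalty is the change in $h_I$.
\item For $K$ rounds, $\x_t=\bg_I/K$ and $\L_t(\w)=(\ip{\w}{\bg_I}-h_I(\w))/K$.
\end{enumerate}
The schedule is fixed, so $\ell_t$ is a fixed function of the first $t$ labeled points. The number of rounds is at most
\[
4c_0ns^2+ns^2+4s^2\sqrt n\,(n/s^2+1)\le c_1ns^2\le T.
\]

\noindent\textbf{The hypotheses.} At all times after the opening,
\[
\ell_t(\w)=\vartheta\,h_I(\w)+\sum_{\tau\le t,\ \tau\text{ in a stage 3}}\ip{\w}{\x_\tau}
\]
for the current batch $I$ and some $\vartheta\in[0,1]$. This function is convex. The change in the first term is bounded by the total change in the scores of the opening points. The change in the second is bounded by that of the stage 3 points. So the loss is $1$-Lipschitz in the scores. The penalties in stages 1 and 3 are $2$-Lipschitz, and those in stage 2 take values in $[-1,1]$. So the loss is $(2,2)$-stable. All of this holds on the whole space.

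\medskip\noindent\textbf{The regret.} On $\W$, the penalties in stages 1 and 3 vanish, and those in stage 2 have conditional mean zero. A learner that plays in $\W$ thus has expected total penalty zero. On the other hand, $\ell_T(\w)=\sqrt n\sum_iS_iw_i$ has minimum $-\sum_i|S_i|$ over $\W$. By \eqref{eq:walk}, the expected regret is at least
\[
ns/2=\Omega(\sqrt{nT})=\Omega\big(\min\{\sqrt{dT},T^{5/6}\}\big).
\]
This proves the theorem. \qed

\subsection{Invariance to the Order of the Points}
The two hard losses refer to the positions of points in the stream. The hypotheses of \cite[Theorem 1]{KNJ14} and of our upper bounds allow this, but the rates do not depend on it. Replace $\x_t$ by the vector of norm $(T+t)/(2T)$ in the same direction, or in the direction $\be_1$ if $\x_t=\mathbf0$, and keep the functions $\ell_t$ unchanged. The unordered data set now determines the order, so $\ell_t$ is a permutation-invariant function of the data. Convexity and stability are unaffected, and $\Lambda$ at most doubles. Both lower bounds therefore hold for permutation-invariant convex losses that satisfy the conditions of Definition~\ref{def:cond}, although the first loss no longer has the form \eqref{eq:svm}.

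\end{document}
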